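# Keeping Every Prediction Current: A Dichotomy for Budgeted Online Collective Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that revises only $m$ of its $n$ predictions after each new piece of evidence may leave some of them badly out of date. We study how close *every* prediction can be kept to the current MAP state of a strongly convex hinge-loss Markov random field. We assume bounded degrees and weights, and an evidence sequence that is fixed in advance and changes one potential per epoch. We prove a dichotomy over all finite sets of rule templates. If each rule couples at most two unknowns, with coefficients of equal magnitude, then error $O(1/m)$ is achievable once $m$ exceeds a multiple of $\log n$, and any constant error can be maintained in deterministic polylogarithmic update time. For every other set of templates, and $m$ up to a constant fraction of $n$, the optimal error is $m^{-1/2}$ up to a logarithmic factor. Moreover, a sufficiently small constant error requires polynomial update time under the OMv conjecture. When some rule has at least three unknowns, the optimal error in this range is $\Theta(\min\{1,\log(n/m)/\sqrt m\})$, and under SETH the update time must be almost linear.

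## 1 INTRODUCTION

The predictions of a collective model are usually read one at a time. A user sees her own recommendations, and a query to a knowledge base returns a few facts. The predictions are computed jointly, however, and one new observation can move all of them. Pujara, London and Getoor (2015) proposed revising only a budgeted number of variables per epoch, and called the resulting distance from full inference *inference regret*. They left open how regret depends on the budget.

Their regret is an average over variables. A small average allows a constant fraction of the predictions to be entirely wrong, including those that the new evidence concerns. We therefore ask for a guarantee on every variable at every epoch. How many revisions does this require? Can the right revisions be found without rerunning inference?

Both answers can be read off the rules of the model. Call a set of rule templates *balanced* if every rule has at most two unknowns, with coefficients of equal magnitude. Label propagation along observed edges is balanced. Transitivity, which has three unknowns, is not. For models of bounded degree and weight, with one potential changed per epoch, Theorem 1 gives the following classification.

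| Templates (not all unary) | Optimal error with $m$ revisions per epoch | Update time for small constant error |
|---|---|---|
| Balanced | $\Theta(1/m)$, for $m\ge C\log n$ | $O(\log^4 n)$ |
| At most two unknowns, not balanced | $\Omega(1/\sqrt m)$ and $O(\log(n/m)/\sqrt m)$ | $n^{\Omega(1)}$ under OMv |
| Some rule with three or more unknowns | $\Theta(\min\{1,\log(n/m)/\sqrt m\})$ | $n^{1-o(1)}$ under SETH |

Here $C$ is a constant and $m\le n/C$. The middle column concerns randomized policies over $n$ epochs of evidence fixed in advance, and it counts revisions only. The time lower bounds allow evidence to be retracted.

The last row separates two costs that a budget might seem to control together. A polylogarithmic number of revisions always suffices, even with no decay of correlations. Yet, under SETH, finding those revisions can take almost as long as reading the whole model.

### 1.1 RELATED WORK

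Pujara *et al.* (2015) bound the average regret by the error of the fixed variables. Dickens *et al.* (2021) give stability and regret bounds for more general model updates. Our Lemma 1 is a stability estimate of this kind. Other guarantees rely on small tree-width (Acar *et al.*, 2009), weak dependence (Feng *et al.*, 2019), or decay of sensitivity in smooth problems (Rebeschini and Tatikonda, 2015; Shin *et al.*, 2021). We assume none of these.

Interior point methods track a moving vector in $L^\infty$ by inspecting it at dyadic times (see Lee and Vempala, 2021). Combined with Lemma 1, that scheme attains error $\varepsilon$ with $O(\varepsilon^{-2}\log^3 n)$ revisions per epoch on average, in bursts. We obtain $O(\varepsilon^{-2}\log^2 n)$ under a hard cap and prove a matching bound. Our proof reduces tracking to the *cup game*, whose greedy and random-offset strategies we take from Dietz and Sleator (1987) and Bender *et al.* (2019). The logarithm is that of the Rademacher–Menshov theorem, and the Hilbert matrix in our lower bound is the classical example for that theorem (see Kashin and Saakyan, 1989).

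The closest result to our algorithm is that of Christiansen *et al.* (2024), who show that the local density of every vertex of a graph can be approximated in polylogarithmic update time. Our Lemma 4 is a growth argument of the same type for general convex potentials. The algorithm uses residual pushes (Andersen *et al.*, 2006) and an exponential potential familiar from cup games.

Průša and Werner (2015) showed that relaxed MAP inference can encode arbitrary linear programs. Our encodings must also keep the weights bounded and carry a signal of constant size through a prior that damps every variable. The time lower bounds follow the frameworks of Abboud and Vassilevska Williams (2014) and Henzinger *et al.* (2015).

## 2 PRELIMINARIES

At epoch $t=0,1,\dots$ the model has a collection $\mathcal F_t$ of potentials. Its energy and MAP state are
$$E_t(y)=\tfrac12\|y\|_2^2+\sum_{f\in\mathcal F_t}f(y),\qquad y^t=\arg\min_{y\in[0,1]^n}E_t(y).$$
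The weight of the prior is normalized to one. Each epoch deletes at most one potential and inserts at most one.

The sequence is *$D$-bounded*, for an integer $D\ge1$, if every potential is convex on $\mathbb R^n$, depends on at most $D$ variables and is $D$-Lipschitz in each, and every variable lies in at most $D$ potentials at a time. Revealing a label $y_i=v$ is equivalent to inserting $(D^2+2)|y_i-v|$. Revealed labels are therefore covered after enlarging $D$.

Write $(x)_+=\max\{0,x\}$. Hinge-loss Markov random fields (Bach *et al.*, 2017) obtain their potentials by grounding rules, which we describe by their coefficients.

**Definition 1.** A *template* is a vector with nonzero rational entries, and a *language* $\Gamma$ is a finite set of templates. In a *$\Gamma$-model*, every potential has the form
$$w\,(a\cdot y_S-b)_+^q,\qquad w\ge0,\quad b\in\mathbb R,\quad q\in\{1,2\},$$
where $S$ lists distinct variables and $a$ is either $(\pm1)$ or a subvector of a template. The language is *balanced* if each template has length one, or has length two and $|a_1|=|a_2|$.

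Subvectors arise when some atoms of a rule are observed, and their values are absorbed into $b$. A squared hinge is continued linearly beyond the range that its argument takes on the cube. Hidden constants depend only on $\Gamma$ and $D$.

## 3 UNIFORM INFERENCE REGRET

**Definition 2.** A *policy with budget $m$* publishes vectors $z^t\in[0,1]^n$ such that $z^0=y^0$ and $z^t$ differs from $z^{t-1}$ in at most $m$ coordinates. Its *uniform regret* at epoch $t$ is $\|z^t-y^t\|_\infty$. Let
$$\mathfrak R(n,m)=\inf\ \sup\ \mathbb E\max_{t\le n}\|z^t-y^t\|_\infty .$$
The infimum is over randomized online policies. The supremum is over $D$-bounded sequences of $\Gamma$-models, fixed in advance.

Uniform regret dominates average regret. Pujara *et al.* set the revised variables by optimizing with the others held fixed, whereas we allow any new values. Our lower bounds cover their policies. Our upper bounds use the extra freedom.

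We say that an algorithm *maintains regret $\varepsilon$ in amortized time $O(n^\gamma)$* if, after polynomial preprocessing, it spends $O(tn^\gamma)$ time on the first $t$ epochs and stores a vector that, at each epoch, has uniform regret at most $\varepsilon$ with probability at least $2/3$. The hypotheses OMv and SETH are taken against randomized algorithms. Section 5.4 states the consequences that we use.

**Theorem 1.** *Let $\Gamma$ contain a template of length at least two, and fix $D$ sufficiently large in terms of $\Gamma$. There are constants $c,C,\varepsilon_0>0$ such that the following hold.*

*(a) Suppose $\Gamma$ is balanced. Then $\mathfrak R(n,m)=\Theta(1/m)$ for $C\log n\le m\le n/C$. For every $\varepsilon\in(0,1]$, a deterministic algorithm keeps the uniform regret at most $\varepsilon$ with $O(\varepsilon^{-5}\log^4 n)$ operations in each epoch.*

*(b) Suppose $\Gamma$ is not balanced. Then, for $1\le m\le n/C$,*
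$$\frac{c}{\sqrt m}\le\mathfrak R(n,m)\le \frac{C\log(n/m)}{\sqrt m}.$$
*Under OMv, there is $\gamma>0$ such that no algorithm maintains regret $\varepsilon_0$ in amortized time $O(n^\gamma)$.*

*(c) Suppose $\Gamma$ contains a template of length at least three. Then, for $1\le m\le n/C$,*
$$\mathfrak R(n,m)=\Theta\!\left(\min\left\{1,\frac{\log(n/m)}{\sqrt m}\right\}\right).$$
*Under SETH, no algorithm maintains regret $\varepsilon_0$ in amortized time $O(n^\gamma)$ for any $\gamma<1$.*

The upper bounds are Propositions 1 and 2. The lower bounds are Propositions 3 to 6.

### 3.1 A REGRET BOUND FOR EVERY BOUNDED MODEL

This subsection applies to all $D$-bounded sequences, whether or not the potentials are hinges.

**Lemma 1.** *For all $s,t$, we have $\|y^t-y^s\|_2^2\le 8D^5|t-s|$.*

**Proof** Let $d=y^t-y^s$. Adding the strong convexity inequalities at the two minimizers gives
$$\|d\|_2^2\le(E_s-E_t)(y^t)-(E_s-E_t)(y^s).$$
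The function $E_s-E_t$ depends on at most $2D|t-s|$ variables and is $2D^2$-Lipschitz in each. By Cauchy–Schwarz, the right side is at most $2D^2\sqrt{2D|t-s|}\,\|d\|_2$. ■

The next lemma is a discrete form of the borderline Sobolev inequality. It bounds the drift of one variable by a quantity that can be accumulated online.

**Lemma 2.** *For $L\ge1$ and reals $x_0,\dots,x_L$,*
$$(x_L-x_0)^2\le18\log_2(2L)\sum_{0\le u<v\le L}\frac{(x_v-x_u)^2}{(v-u)^2}.$$

**Proof** Let $j\ge1$ be maximal with $2(2^j-1)\le L+1$, so that $j\le\log_2(2L)$. Start with the list $1,2,\dots,2^{j-1},2^{j-1},\dots,2,1$. Its sum falls short of $L+1$ by less than $2^{j+1}$. Write the shortfall as at most three copies of $2^{j-1}$ plus distinct smaller powers of two, and insert each summand beside an equal entry.

Split $\{0,\dots,L\}$ into consecutive blocks of these sizes. The end blocks are $\{0\}$ and $\{L\}$. There are at most $3j+1\le4j$ adjacent pairs, and adjacent sizes differ by a factor of at most two. For adjacent blocks $I,J$, Jensen's inequality bounds the squared difference of the block means by
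$$\frac{1}{|I||J|}\sum_{u\in I,\,v\in J}(x_v-x_u)^2\le\frac{(|I|+|J|)^2}{|I||J|}\sum_{u\in I,\,v\in J}\frac{(x_v-x_u)^2}{(v-u)^2}.$$
The last prefactor is at most $9/2$. The differences of means telescope to $x_L-x_0$, so Cauchy–Schwarz finishes the proof. ■

For $2\le m\le n$, put $k=\lfloor m/2\rfloor$ and $N=\lceil n/k\rceil$. Suppose variable $i$ receives a *score* $s_t(i)\ge0$ at epoch $t$, with $\sum_i s_t(i)\le Q$. Its *backlog* is the total score it has received since it was last activated. Both rules below activate $k$ variables in round-robin order, so every variable is activated once in any $N$ consecutive epochs. They differ in how they choose up to $k$ more.

- GREEDY activates the $k$ variables of largest backlog.
- COUNTER sets $\tau=2Q/k$ and gives each variable a counter, initially independent and uniform on $[0,\tau)$. Scores are added to the counters. A variable is *triggered* when its counter reaches or passes a new multiple of $\tau$. Up to $k$ triggered variables are activated.

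These are the cup game strategies credited in Section 1.1. We include their analysis for completeness.

**Lemma 3.** *After each epoch, GREEDY leaves all backlogs at most $(2+\ln N)Q/k$. If the scores are fixed in advance, COUNTER leaves all backlogs below $2Q/k$ throughout the first $T$ epochs, with probability at least $1-Te^{-k/6}$.*

**Proof** In a given epoch, COUNTER triggers the variables independently, with probabilities $\min\{1,s_t(i)/\tau\}$. These sum to at most $k/2$. By the Chernoff bound, more than $k$ are triggered with probability at most $e^{-k/6}$. If this never happens, no variable has been triggered since its last activation, so every backlog is below $\tau$.

For GREEDY, let $S_j(t)$ be the sum of the $jk$ largest backlogs after epoch $t$, padding with zeros. The $k$ backlogs just cleared were at least as large as these. Hence
$$\frac{S_j(t)}{j}\le\frac{S_{j+1}(t-1)+Q}{j+1}.$$
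Since $S_{N+1}=S_N$, induction on $t$ gives $S_N\le NQ$. Descending in $j$ gives $S_1\le Q(1+\ln N)$. A remaining backlog is at most the mean of the $k$ cleared ones, which is at most $(S_1(t-1)+Q)/k$. ■

**Proposition 1.** *Let $2\le m\le n$. On any $D$-bounded sequence fixed in advance, a randomized online policy with budget $m$ has uniform regret $O(\log(2N)/\sqrt m)$ throughout the first $T$ epochs, with probability at least $1-Te^{-k/6}$. A deterministic online policy has uniform regret $O(\log^{3/2}(2N)/\sqrt m)$ at all epochs.*

**Proof** Activating $i$ at epoch $t$ sets $z_i^t=y_i^t$. Use the scores
$$s_t(i)=\sum_{j=1}^{\min\{t,N\}}\frac{(y_i^t-y_i^{t-j})^2}{j^2}.\tag{1}$$
By Lemma 1, we may take $Q=8D^5(1+\ln N)$. Suppose $i$ was last activated at epoch $t_0<t$, counting epoch $0$ as an activation. Then $t-t_0<N$, so its backlog is at least
$$\sum_{t_0\le u<v\le t}\frac{(y_i^v-y_i^u)^2}{(v-u)^2}.$$
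By Lemma 2, $(z_i^t-y_i^t)^2$ is at most $18\log_2(2N)$ times the backlog. Now apply Lemma 3. ■

This gives the upper bounds on $\mathfrak R$ in Theorem 1(b) and (c). If $m=1$ or $\ln(n/m)>\sqrt m$, the trivial bound $\mathfrak R\le1$ suffices. Otherwise the failure probability is at most $ne^{-k/6}\le me^{\sqrt m-k/6}=O(1/\sqrt m)$.

The scores (1) require the MAP states, so this policy saves revisions but no computation. For balanced rules we can save both.

## 4 ONLINE INFERENCE FOR BALANCED RULES

In this section, each potential has the form $\varphi_e(a_e\cdot y)$. Here $\varphi_e$ is any convex $D$-Lipschitz function that can be evaluated in one operation, and $a_e$ has one or two nonzero entries, each equal to $\pm1$. This covers all balanced languages.

Add the unary potential $(D^2+1)\operatorname{dist}(y_i,[0,1])$ to each variable. Clipping a vector to the cube now lowers its energy, so the MAP state is the minimizer over $\mathbb R^n$. We enlarge $D$ to cover these potentials, work in $\mathbb R^n$, and clip the output.

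### 4.1 A LOCAL CERTIFICATE

Fix $\varepsilon\in(0,1]$. Put $L=\lceil16D^2\ln(2n)/\varepsilon\rceil$ and $\eta=\varepsilon/(2L)$. Define smoothed slopes and a residual by
$$\psi_e(x)=\frac{\varphi_e(x)-\varphi_e(x-\eta)}{\eta},\qquad r(y)=y+\sum_e\psi_e(a_e\cdot y)\,a_e .$$
Each $\psi_e$ is nondecreasing, bounded in absolute value by $D$, and $(2D/\eta)$-Lipschitz.

**Lemma 4.** *If $\|r(y)\|_\infty\le\varepsilon/4$, then $\|y-y^*\|_\infty\le\varepsilon$, where $y^*$ is the MAP state.*

**Proof** Choose $\alpha_e\in\partial\varphi_e(a_e\cdot y^*)$ with $y^*+\sum_e\alpha_ea_e=0$. Let $d=y-y^*$ and $\beta_e=\psi_e(a_e\cdot y)-\alpha_e$. Then
$$d-r(y)=-\sum_e\beta_ea_e,\qquad|\beta_e|\le2D.\tag{2}$$
By convexity, $\beta_e(a_e\cdot d)\ge0$ whenever $|a_e\cdot d|>\eta$.

Write $S_\theta=\{i:|d_i|>\theta\}$ and fix $\theta\ge\varepsilon/2$. Let $\chi_i=\operatorname{sign}(d_i)$ on $S_\theta$, and $\chi_i=0$ elsewhere. Taking the inner product of (2) with $\chi$ gives
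$$\frac\varepsilon4|S_\theta|\le-\sum_e\beta_e(a_e\cdot\chi).$$

Consider a potential with $a_e\cdot\chi\ne0$. Suppose that all of its variables lie in $S_\theta$, or that one lies in $S_\theta$ and the other outside $S_{\theta-\eta}$. In both cases $a_e\cdot d$ has the sign of $a_e\cdot\chi$ and has magnitude above $\eta$. Its contribution to the right side is therefore nonpositive. Each remaining potential contains a variable of $S_{\theta-\eta}\setminus S_\theta$ and contributes at most $2D$. It follows that
$$|S_{\theta-\eta}|\ge\Big(1+\frac{\varepsilon}{8D^2}\Big)|S_\theta|.$$
If $S_\varepsilon$ were nonempty, $L$ applications would give $|S_{\varepsilon/2}|\ge\exp(L\varepsilon/(16D^2))\ge2n$, which is impossible. ■

### 4.2 ACTIVATION ALGORITHM

Set
$$\kappa=\lceil1+2D^2/\eta\rceil,\qquad\lambda=\frac{\varepsilon}{4\lceil2+\ln n\rceil},\qquad\delta=\frac{\lambda}{20\kappa},\qquad J=\lceil2D/\delta\rceil .$$
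The algorithm stores $y$, its residual $r$, and a heap of the values $|r_i|$. A *push* selects $i$ with $|r_i|$ maximal. If $|r_i|\ge\delta$, it replaces $y_i$ by $y_i-\operatorname{sign}(r_i)\,\delta/\kappa$. Otherwise it does nothing.

A potential is inserted or deleted gradually, by moving a multiplier on it between $0$ and $1$ in $J$ equal steps. A *round* is one such step followed by $8\kappa$ pushes. An epoch processes its deletion first and then its insertion. To initialize, we start from $y=0$ with no potentials and insert the initial potentials one by one.

**Proposition 2.** *For $D$-bounded sequences with potentials as in this section, the algorithm has uniform regret at most $\varepsilon$ after every epoch. In each epoch it uses $O(\varepsilon^{-5}\log^4n)$ operations and moves $y$ by $O(1)$ in $L^1$. Consequently, balanced languages satisfy $\mathfrak R(n,m)=O(1/m)$ for $C\log n\le m\le n$.*

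**Proof** Let $\Phi=\sum_i e^{|r_i|/\lambda}$ and $M=\|r\|_\infty$. Consider a push that moves $y_i$, and let $\Delta$ be the total absolute change of the slopes of the potentials containing $i$. Then $\delta/\kappa+\Delta\le\delta$. By monotonicity of the slopes, $|r_i|$ falls by exactly $\delta/\kappa+\Delta$.

Each potential has at most one other variable, with coefficient $\pm1$. The other residuals therefore change by at most $\Delta$ in total. Using superadditivity of $e^x-1$ on $x\ge0$, and $e^x\le1+x+x^2$ for $|x|\le1$, the change in $\Phi$ is at most
$$e^{M/\lambda}\big(e^{-(\delta/\kappa+\Delta)/\lambda}+e^{\Delta/\lambda}-2\big)\le e^{M/\lambda}\Big(-\frac{\delta}{\kappa\lambda}+\frac{2\delta^2}{\lambda^2}\Big)\le-\frac{\delta\,e^{M/\lambda}}{2\kappa\lambda}.\tag{3}$$
One step of a multiplier changes $r$ by at most $\delta$ in $L^1$. It thus raises $\Phi$ by at most $2(\delta/\lambda)e^{M/\lambda}$.

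We claim that $\Phi\le e^2n$ after every round. This holds initially. Let $M_0$ be the value of $M$ at the start of a round.

- If $M_0<\lambda$, then $M\le2\lambda$ after the multiplier step. So $\Phi\le e^2n$ at that point, and pushes do not raise $\Phi$.
- If $M_0\ge\lambda$, then $M\ge M_0-8\kappa\delta=M_0-0.4\lambda\ge\delta$ before every push. By (3) and $e^{-0.4}>1/2$, the pushes lower $\Phi$ by at least $2(\delta/\lambda)e^{M_0/\lambda}$. So the round does not raise $\Phi$.

Hence $M\le\lambda(2+\ln n)\le\varepsilon/4$ after each epoch, and Lemma 4 applies.

An epoch makes at most $16\kappa J=O(\varepsilon^{-5}\log^3n)$ pushes, each costing $O(\log n)$ operations. Their total length is at most $16J\delta=O(1)$.

For the last claim, take $\varepsilon=1/m$. Run COUNTER with $s_t(i)$ equal to the absolute change of the computed $y_i$ in epoch $t$, and publish the clipped computed value on activation. Here $Q=O(1)$. By Lemma 3, the uniform regret is at most $2Q/k+2\varepsilon$ for $n$ epochs, except with probability $ne^{-k/6}\le1/n$. ■

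## 5 LOWER BOUNDS

The difficulty in the lower bounds is that the prior damps every variable. Copying a signal along a long path weakens it, and bounded weights cannot compensate. We show that every language that is not balanced can avoid this loss by routing the signal through many small copies.

### 5.1 NETWORKS AND GAINS

Call $c\ne0$ a *gain* of $\Gamma$ if there is a finite system of equations $a\cdot u_S=0$, with each $a$ a subvector of a template, whose solution space is a line on which two designated variables satisfy $u'=cu\not\equiv0$. Gluing systems and exchanging the designated variables shows that the gains form a multiplicative group.

A vector is *admissible* if it is a nonzero multiple of $(c_1a_1,\dots,c_ra_r)$, where $a$ is a subvector of a template and the $c_j$ are gains.

A template of length at least two yields the gain $-a_1/a_2$. It follows that $(1,-c)$ is admissible for every gain $c$.

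A template of length at least three also yields the gain
$$(-a_1/a_2)(-a_2/a_3)(-a_3/a_1)=-1.$$
Imposing $u_2=(a_1/a_2)u_1$ and $a_1u_1+a_2u_2+a_3u_3=0$ then gives the gain $-2a_1/a_3$, and hence the gain $2$. In this case, every vector of length at most three whose entries are signed integer powers of two is admissible.

Thus every language that is not balanced has a gain of magnitude other than one. For such a language, fix a gain $g$ and an integer $B$ with
$$g\ge4,\qquad 2g\le B\le g^2/2.\tag{4}$$
Any gain $g\ge5$ works with $B=\lceil2g\rceil$. If some template has length at least three, take $g=4$ and $B=8$.

A *network* is a function of unconstrained real variables of the form
$$F(u)=\sum_v\frac{\mu_v}{2}u_v^2+\sum_ew_e(a_e\cdot u)_++\text{(unary linear and hinge terms)}.$$
We require the *masses* $\mu_v$ to lie in $[1,O(1)]$, the degrees, nonnegative weights and unary slopes to be $O(1)$, and the $a_e$ to come from a fixed finite set of admissible vectors. An absolute value counts as two hinges.

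**Lemma 5.** *Consider a sequence of networks on $n'$ variables that changes one unary term per epoch and has all its minimizers $u^t$ in $[-1,1]^{n'}$. There is an $O(1)$-bounded sequence of $\Gamma$-models on $O(n')$ variables, and a constant $\sigma>0$, such that $y_v^t=\frac13+\sigma u_v^t$ for every network variable $v$.*

**Proof** The identity $(-x)_+=(x)_+-x$ reverses a hinge at the cost of unary linear terms. We may therefore assume that each $a_e$ is a positive multiple of some $(c_1a_1,\dots,c_ra_r)$.

Multiply $F$ by a large constant $K$. For each hinge and each of its arguments $u_v$, attach to $u_v$ a fresh copy of the system for the required gain. Replace the hinge by the template hinge on the outputs of these systems. Penalize each equation of each system by $W|a\cdot u_S|$.

Give the auxiliary variables mass one. Each has an intended value $cu_v$, and we subtract the corresponding $c^2$ from the mass of $v$. For large $K$, all masses remain at least one. When the equations hold, the new energy equals $KF$.

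An auxiliary variable differs from its intended value by at most a constant times the total violation of its system. Near the lift of $u^t$, the energy without the new penalties is $O(1)$-Lipschitz in each auxiliary variable. For a large constant $W$, resetting the auxiliary variables to their intended values therefore does not raise the energy. The lift is thus a local minimizer, and a global one by convexity.

Finally, substitute $y=\frac13+\sigma u$ and multiply the energy by $\sigma^2$. Choose $\sigma$ small enough that all lifts lie in the cube. On the cube, linear terms are unary hinges up to constants, and masses above one are supplied by squared unary hinges. ■

For the template $(-1,-1,-1)$, every non-unary potential produced has the form $w(1-y_1-y_2-y_3)_+$, possibly with one atom observed at $1/3$. So the logical rule $Y_1\vee Y_2\vee Y_3$, with unary rules, already suffices for all our lower bounds.

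### 5.2 LEVERS

The next lemma simulates very heavy hinges on almost massless variables. Assume (4), fix $H\ge1$, and put $\theta=(B/g^2)^H\le2^{-H}$.

Given a network $F_0(u)$, a *core* is a sum $G(u,\zeta)$ of homogeneous hinges in some of the old variables, called *ports*, and in new variables $\zeta$. It must have bounded degree and coefficient vectors from a fixed finite admissible set. Its weights may be as large as $2^H$.

**Lemma 6.** *Suppose that all ports have mass at least two, and that the minimizer of*
$$F_0(u)+G(u,\zeta)+\tfrac\theta2\|\zeta\|_2^2\tag{5}$$
*satisfies $\|u^*\|_\infty\le1$ and $\|\zeta^*\|_\infty\le g^H$. Then there is a network whose minimizer has entries in $[-1,1]$, equals $u^*$ on the old variables, and contains $B^H$ copies of $g^{-H}\zeta^*$. It adds $O(B^H)$ variables per variable of the core and lowers each port's mass by at most one. The construction is the same for all bounded unary terms of $F_0$ that satisfy these hypotheses.*

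**Proof** Root a complete $B$-ary tree of depth $H$ at each port, with penalty $W|u_{\rm child}-u_{\rm parent}/g|$ on each edge. Make $B^H$ copies of the core, with weights multiplied by $(g/B)^H\le2^{-H}$. The $\ell$-th copy has its own variables $\zeta$ and uses the $\ell$-th leaf of each tree in place of the port. All new variables have mass one. Lower each port's mass by $\nu=\sum_{l=1}^H(B/g^2)^l\le1$.

Give a depth-$j$ node below port $p$ the value $g^{-j}u_p^*$, and give each copy of $\zeta$ the value $g^{-H}\zeta^*$. We verify optimality.

Let $(\pi,\omega)\in\partial G(u^*,\zeta^*)$ be the subgradient in the optimality condition for (5). Then $\omega=-\theta\zeta^*$. Also $-\pi\in\partial F_0(u^*)$, so $\|\pi\|_\infty=O(1)$. By homogeneity, $(g/B)^H(\pi,\omega)$ is a subgradient of each copy. The copied variables are stationary, because $g^{-H}\zeta^*+(g/B)^H\omega=0$.

On an edge entering depth $j$ below $p$, choose the multiplier
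$$\alpha_j=-\Big(\frac gB\Big)^j\Big(\pi_p+u_p^*\sum_{l=j}^H\Big(\frac B{g^2}\Big)^l\Big).$$
It lies in $[-W,W]$ for a large constant $W$. The stationarity conditions at leaves and at internal nodes are
$$g^{-H}u_p^*+(g/B)^H\pi_p+\alpha_H=0,\qquad g^{-j}u_p^*+\alpha_j-(B/g)\alpha_{j+1}=0,$$
and both hold by substitution. The port receives $-(B/g)\alpha_1=\pi_p+\nu u_p^*$. This restores exactly the term from the core and the mass that was removed. ■

**Lemma 7.** *Let a network have its minimizer $u^*$ in the cube $[-1,1]^{n'}$, and let $P$ be a set of variables of mass at least three. For any $h\ge1$, one can add $O(g^{2h}|P|)$ variables so that the old variables keep their optimal values and, for each $p\in P$, at least $g^{2h}/2$ new variables take the value $g^{-h}u_p^*$. All values remain in $[-1,1]$, and the construction does not depend on the unary terms.*

**Proof** Put $\theta=(B/g^2)^h$ and $\ell=\lfloor1/\theta\rfloor$. Lower the mass of each $p\in P$ by $\ell\theta\le1$. As the core, attach to each $p$ a path of $\ell$ new variables, with unit absolute-difference penalties on its edges.

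Setting the whole path to $u_p^*$ is optimal in (5). Indeed, each edge needs a multiplier of magnitude at most $\ell\theta|u_p^*|\le1$, and the path restores the removed mass. Apply Lemma 6, noting that $g^{2h}/2\le B^h\ell\le g^{2h}$. ■

### 5.3 THE NUMBER OF REVISIONS

Suppose that, within $T$ epochs, more than $Tm$ variables each move at some time at least $\Delta$ from their initial MAP values. One of them is never revised, so the uniform regret reaches $\Delta$. This argument also covers policies that know the future and can save unused budget. Below we construct networks, convert them with Lemma 5, and pad with isolated variables.

**Proposition 3.** *Under the assumptions of Theorem 1, for $m\le n/C$ we have $\mathfrak R(n,m)=\Omega(1/m)$. If $\Gamma$ is not balanced, then $\mathfrak R(n,m)=\Omega(1/\sqrt m)$.*

**Proof** Take a path of $m+1$ unit masses with unit absolute-difference penalties. Inserting the term $-u_1$ moves every variable from $0$ to $1/(m+1)$.

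For the second claim, start from $\frac32u^2+3|u|$. Inserting $6(1-u)_+$ moves the minimizer from $0$ to $1$. Apply Lemma 7 with the least $h\ge1$ such that $g^{2h}>2m$. Among $O(m)$ variables, more than $m$ move by $g^{-h}=\Omega(1/\sqrt m)$. ■

**Proposition 4.** *If $\Gamma$ has a template of length at least three, $D$ is sufficiently large, and $m\le n/C$, then $\mathfrak R(n,m)=\Omega(\min\{1,\log(n/m)/\sqrt m\})$.*

**Proof** *The matrix.* Let $T\ge8$ be a power of two. For $|i|\le2T$ and $1\le j\le T$, let $U_{ij}$ be $1/(2(i-j)+1)$, rounded toward zero to a multiple of $T^{-2}$.

Without rounding, and with $i$ ranging over $\mathbb Z$, the columns have squared norm $\pi^2/4$. They are also orthogonal, since the partial fraction expansion of the inner product telescopes. Truncation changes each inner product by at most $\sum_{|i|>2T}i^{-2}\le1/T$, and rounding changes it by $O(T^{-2}\log T)$. Hence
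$$\|U^\top U\xi\|_\infty=O(1)\quad\text{for all }\xi\in\{0,1\}^T.\tag{6}$$
On the other hand, let $\xi^t$ be the indicator of $\{1,\dots,t\}$. For $T/2<t\le T$,
$$(U\xi^t)_t\ge\sum_{j=0}^{t-1}\frac1{2j+1}-\frac1T\ge\frac{\ln T}4.\tag{7}$$

Choose a power of four $R$ with $\max_i\sum_j|U_{ij}|\le\sqrt R=O(\log T)$. Let $A$ consist of $R$ copies of each row of $U/\sqrt R$. Then $A^\top A=U^\top U$ and $\|A\xi^t\|_\infty\le1$.

*The network.* The entries of $A$ are dyadic with $O(\log T)$ bits. So $v=Ax$ is computed by a circuit of copy, negation, halving and addition gates, with bounded fan-out, depth $O(\log T)$ and size $T^{O(1)}$. Write $\zeta=Zx$ for the values of its internal gates. The depth bound gives $|Z_{ij}|\le T^{O(1)}$.

Let the core penalize the absolute violation of each gate equation with weight $2^H$. Its ports are $x$ and $v$. At epoch $t\le T$, let
$$F_0(x,v)=2\|x\|_2^2+2\|v\|_2^2+W\sum_{j=1}^T|x_j|+2W\sum_{j\le t}(1-x_j)_+ .$$
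We claim that (5) is minimized at $(\xi^t,A\xi^t,Z\xi^t)$, for a large constant $W$ and a large enough $2^H=T^{O(1)}$.

By the depth bound, $\|(v,\zeta)-(Ax,Zx)\|_1$ is at most $T^{O(1)}$ times the total violation. Near the claimed point, the quadratic terms are $T^{O(1)}$-Lipschitz. As in Lemma 5, it thus suffices to check optimality on the subspace $v=Ax$, $\zeta=Zx$. There, the gradient of the quadratic part at $x=\xi^t$ is
$$4\xi^t+4U^\top U\xi^t+2^{-H}Z^\top Z\xi^t.$$
By (6) and the choice of $H$, its entries are bounded by an absolute constant, which we take as $W$. The unary terms have subdifferential $[-W,W]$ in every coordinate at $\xi^t$. This proves the claim.

Apply Lemma 6. The resulting network has $T^{O(1)}$ variables, and the outputs $v$ still have mass at least three. Apply Lemma 7 to the outputs, with the least $h\ge1$ such that $R\,16^h>4m$. Then $R\,16^h\le\max\{16R,64m\}$.

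*Counting.* For each $t\in(T/2,T]$, more than $2m$ variables now track row $t$ of $U$. These sets are disjoint, so together they contain more than $Tm$ variables. Each starts at zero. By (7), each reaches at least
$$\frac{\ln T}{4\sqrt{R\,16^h}}=\Omega\Big(\min\Big\{1,\frac{\log T}{\sqrt m}\Big\}\Big).$$
The final model has at most $mT^{C_1}$ variables, for a constant $C_1\ge1$. Choose the largest power of two $T$ with $mT^{C_1}\le n$. Then $8\le T\le n$ and $\log T=\Theta(\log(n/m))$. ■

In this construction, epoch $t$ has the same effect as revealing the label of $x_t$. The bound therefore holds even when each label is revealed once and never retracted.

### 5.4 UPDATE TIME

We use two published consequences of standard hypotheses.

- Under the online matrix-vector (OMv) conjecture, the following is impossible for every $\delta>0$. After polynomial preprocessing of a Boolean $M\times M$ matrix $X$, receive $M$ pairs $(I,J)$ of index sets online, and decide for each whether $X$ has a one in $I\times J$, in total time $O(M^{3-\delta})$ (Henzinger *et al.*, 2015).
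- Under the strong exponential time hypothesis (SETH), for every $\delta>0$ there is a $c$ for which the following is impossible. Given two sets of $M$ vectors in $\{0,1\}^d$, with $d=\lceil c\log M\rceil$, decide in time $O(M^{2-\delta})$ whether a vector of one set is orthogonal to a vector of the other (Williams, 2005).

In both reductions, a majority vote over $O(\log M)$ independent runs controls the error probability. We take $\varepsilon_0=\sigma/7$, with $\sigma$ small enough for both applications of Lemma 5. Regret $\varepsilon_0$ then determines each network variable to within $1/7$.

**Proposition 5.** *Let $\Gamma$ be a language that is not balanced, and let $D$ be sufficiently large. Under OMv, there is $\gamma>0$ such that regret $\varepsilon_0$ cannot be maintained in amortized time $O(n^\gamma)$.*

**Proof** Create a port $r_i$ for each row of $X$ and a port $s_j$ for each column. Let $F_0(u)=\sum_p(u_p-\xi_p)^2$, with targets $\xi_p\in\{0,1\}$. Changing a target changes one unary linear term.

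In the core, attach to each port a path of $M$ copies, with absolute-difference penalties of weight $3M$. For each $X_{ij}=1$, add the hinge $2(s_j'-r_i')_+$, where $s_j'$ is the $i$-th copy of $s_j$ and $r_i'$ is the $j$-th copy of $r_i$. Take the least $H$ with $2^H\ge3M$, so that $M\theta\le1/3$.

When all copies equal their ports, (5) becomes
$$\sum_p\Big[(u_p-\xi_p)^2+\frac{M\theta}2u_p^2\Big]+2\sum_{X_{ij}=1}(s_j-r_i)_+ .\tag{8}$$
Clipping shows that the minimizer of (8) has entries in $[0,1]$. Near it, the terms other than the path penalties are $3$-Lipschitz in each copy. Each copy differs from its port by at most the total violation on its path. So the weight $3M$ makes this point the minimizer of (5) as well. Lemmas 6 and 5 give a model with $n=M^{O(1)}$ variables.

Given $(I,J)$, set the target of $s_j$ to one exactly when $j\in J$, and the target of $r_i$ to zero exactly when $i\in I$. This takes at most $2M$ epochs.

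If $X$ vanishes on $I\times J$, then $u=2\xi/(2+M\theta)$ minimizes both sums in (8). Every port is then within $1/7$ of its target.

Otherwise, let $X_{ij}=1$ with $i\in I$ and $j\in J$. If $s_j>1/2>r_i$, then every subgradient in $s_j$ is at least $2(s_j-1)+2>0$, contradicting optimality. So some port is at least $1/2$ from its target.

Reading the $2M$ ports to within $1/7$ distinguishes the two cases. Choose $\gamma$ with $n^\gamma=O(\sqrt M)$. All $M$ queries are then answered in time $O(M^{5/2}\log M)$, contradicting OMv. ■

**Proposition 6.** *Let $\Gamma$ have a template of length at least three, and let $D$ be sufficiently large. Under SETH, regret $\varepsilon_0$ cannot be maintained in amortized time $O(n^\gamma)$ for any $\gamma<1$.*

**Proof** Let $\mathcal A\subseteq\{0,1\}^d$ be a set of vectors, and let $\chi\in\{0,1\}^d$ be a query. A *sum tree* over some variables is a binary tree of minimum depth with those variables as leaves. Each internal node carries the penalty $|u_{\rm node}-u_{\rm left}-u_{\rm right}|$.

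A *block* has variables $f_{a,j}$ for $a\in\mathcal A$ and $0\le j\le d$, together with:

1. the penalties $|f_{a,j}-f_{a,j-1}|$ and $(-f_{a,j})_+$ for $j\ge1$;
2. for each $j\ge1$, a sum tree over $\{f_{a,j}:a_j=1\}$ if this set is nonempty, whose root $s_j$ carries the penalty $(s_j)_+$ exactly when $\chi_j=1$;
3. a sum tree over $\{f_{a,0}:a\in\mathcal A\}$.

Let $K$ be the least power of two with $K\ge(d+1)(\lceil\log_2|\mathcal A|\rceil+1)$. Take $K$ blocks, and join their roots from item 3 by a sum tree with root $o$. With $P(u)$ denoting the total penalty, let
$$F(u)=\tfrac12\|u\|_2^2-o+P(u).$$
Since $P$ is positively homogeneous, optimality along the ray through the minimizer $u^*$ gives
$$-2F(u^*)=\|u^*\|_2^2=o^*-P(u^*)\le o^*.\tag{9}$$
In particular $\|u^*\|_2\le1$, so Lemma 5 applies.

Suppose no $a\in\mathcal A$ is orthogonal to $\chi$. For each $a$, choose $j(a)$ with $a_{j(a)}=\chi_{j(a)}=1$. Consider the following quantities, with sums also taken over all blocks:
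$$o,\qquad\sum_af_{a,0},\qquad\sum_af_{a,j(a)},\qquad\sum_{j:\chi_j=1}\ \sum_{a:a_j=1}f_{a,j},\qquad\sum_{j:\chi_j=1}s_j,\qquad0.$$
Each exceeds the next by at most the total of one group of penalties. In order, these groups are the trees below $o$, the path penalties, the terms $(-f_{a,j})_+$, the trees below the $s_j$, and the terms $(s_j)_+$. The groups are disjoint, so $o\le P(u)$ for all $u$. Hence $u^*=0$.

Suppose instead that some $a$ is orthogonal to $\chi$. Set $f_{a,j}=1/K$ for all $j$ in every block, set the other $f$ variables to zero, and make all sums exact. Then $P(u)=0$ and $o=1$. Each block has at most $K$ nonzero entries, all equal to $1/K$, and the top tree contributes at most $2$ to $\|u\|_2^2$. So $\|u\|_2^2\le3$ and $F(u/3)\le-1/6$. By (9), $o^*\ge1/3$.

Reading $o$ to within $1/7$ therefore decides the query. The model has $O(Kd|\mathcal A|)$ variables, and changing the query takes at most $Kd$ epochs.

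Suppose an algorithm has preprocessing time $O(n^p)$, with $p\ge1$, and amortized time $O(n^\gamma)$, with $0\le\gamma<1$. Given two sets of $M$ vectors, split the first into groups of size about $M^\beta$, where $\beta=1/(2p)$. Build a model for each group and query it with every vector of the second set. Up to polylogarithmic factors, preprocessing takes time $M^{3/2}$ and the queries take time $M^{2-\beta(1-\gamma)}$. These exponents do not depend on $c$, contradicting SETH. ■

This completes the proof of Theorem 1.

## 6 CONCLUSION

For strongly convex hinge-loss models of bounded degree and weight, the worst-case cost of keeping every prediction current is governed by the rule templates. Balanced rules allow regret of order $1/m$, above a logarithmic budget, and polylogarithmic update time. Every other language can build levers, which force regret of order at least $1/\sqrt m$ and, under OMv, polynomial update time. With three unknowns in a rule, the optimal regret is $\Theta(\min\{1,\log(n/m)/\sqrt m\})$ for $m\le n/C$. Knowledge of future evidence does not improve this rate.

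Some gaps remain. For two-variable languages that are not balanced, our regret bounds differ by a logarithmic factor, and we do not determine the exponent of the update time. Our general deterministic policy, which also handles evidence that reacts to the published predictions, loses a factor of $\sqrt{\log(n/m)}$. Finally, our lower bounds use linear hinges, so they do not settle models in which every hinge is squared.
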